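\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcounter{global}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\def\itm#1{{\rm(\textit{\romannumeral#1})}}

\begin{document}

\title{Which hedges admit small approximate bases\\ of graded attribute implications?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We study how many graded attribute implications are needed to describe
  a table of real truth degrees when an error $\varepsilon$ is tolerated in
  the table and in its intents. We classify all continuous t-norms and all
  idempotent truth-stressing hedges. Polynomially many formulas suffice for
  each fixed $\varepsilon$ if and only if the set of fixed points of the
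  hedge, measured by additive generators, has upper box dimension less than
  one on compact parts of the Archimedean components of the t-norm.
  Subexponentially many suffice if and only if the closures of the same sets
  have measure zero. Globalization and the G\"odel t-norm need at most
  $mn^2+n$ formulas for $m$ objects and $n$ attributes. The identity hedge
  with any other continuous t-norm needs exponentially many in the worst case
  once $\varepsilon$ is small. We also separate the semantics for exact bases
  over finite chains. With high probability, a uniformly random $n\times n$
  table with $n^4+1$ degrees has a base of at most $n^3+n$ formulas under
  globalization or G\"odel operations, while its minimal base under
  \L ukasiewicz operations with the identity hedge has $\exp(n^{1/2+o(1)})$
  formulas. This reverses the advantage of the latter semantics observed in
  experiments with small tables.
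\end{abstract}

\section{Introduction}
Graded attribute implications are if-then rules about data in which objects
have attributes to degrees. Their meaning depends on two choices, a structure
of truth degrees and a linguistic hedge, see~\cite{BeVy}. Once these are made,
formal concept analysis~\cite{GaWi} asks for a base of a given table, that is,
a non-redundant set of rules which entails exactly the rules true in the table.
Vychodil~\cite{Vy} proved that over any finite residuated lattice and for any
hedge, there is a minimal base given by a system of pseudo-intents, in analogy
with the base of Guigues and Duquenne~\cite{GuDu}. He also showed how to get
a system of pseudo-intents from any complete set of rules in polynomial time.

The main obstacle to using bases is their size. Already in the classic case,
a minimal base may be exponentially larger than the table~\cite{Ku}. By a
recent result of Babin~\cite{Ba}, the Guigues--Duquenne base cannot even be
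computed in output-polynomial time unless $\mathrm{P}=\mathrm{NP}$. Algorithms
for graded data such as that of Konecny~\cite{Ko} enumerate all intents along
with the pseudo-intents. In the graded setting one may hope to gain by choosing
the semantics well, and this is the practical motivation for general hedges
given in~\cite{Vy}. In the experiments reported there, \L ukasiewicz operations
with the identity hedge gave the smallest bases, followed mostly by
globalization and then by G\"odel operations with identity.

In this paper we determine which semantics guarantee small sets of rules for
real-valued data known to a finite precision. The answer covers all continuous
t-norms and all hedges. It is governed by the size of the set of fixed points
of the hedge inside the Archimedean components of the t-norm. The box dimension
of this set decides whether polynomially many rules suffice, and the measure of
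its closure decides whether exponentially many are needed. Globalization and
G\"odel operations fall on the polynomial side, and \L ukasiewicz operations
with identity on the exponential side. The separation is not caused by
approximation or by specially designed tables: we prove a superpolynomial gap
for exact bases of random square tables over sufficiently fine finite chains.

Our arguments build on several earlier ideas. Janssen and Nourine~\cite{JaNo}
showed that closure systems with meet-semidistributive lattices have bases of
polynomial size, and Beaudou, Mary, and Nourine~\cite{BeMaNo} extended this to
$k$-meet-semidistributive lattices. Our Lemma~\ref{le:steps} is a graded
relative of these results. In the special case of globalization and tables
without ties, a polynomial bound can also be obtained from them by
thresholding. The table in our worst-case lower bound elaborates the classic
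construction with independent pairs of attributes, cf.~\cite{Ku}. The
description of true rules by transversals is standard, and its max-plus
version, which is close to the \L ukasiewicz case, appears in~\cite{AlGaKa}.
Perturbing the input at random is the idea of smoothed analysis~\cite{SpTe}.
For classic contexts, the average size of bases is studied in~\cite{KaBa} and
a different, probabilistic, notion of an approximate base in~\cite{BoHaOb}.
To our knowledge, the classification and the separation on random tables
are new.

Section~\ref{sec:prelim} fixes the notation. The results are stated in
Section~\ref{sec:problem} and proved in Section~\ref{sec:proof}, which ends
with examples. Section~\ref{sec:concl} concludes the paper.

\section{Preliminaries}\label{sec:prelim}
We refer to~\cite{BeVy} for the facts on graded attribute implications recalled
here. Throughout,
$\mathbf{L}=\langle L,\wedge,\vee,\otimes,\rightarrow,0,1\rangle$ is a linearly
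ordered residuated lattice, so $a\otimes b\le c$ iff $a\le b\rightarrow c$.
Either $L$ is finite (the \emph{finite case}), or $L=[0,1]$ and $\otimes$ is a
continuous t-norm (the \emph{real case}). G\"odel operations are given by
$a\otimes b=\min(a,b)$ and \L ukasiewicz operations by
$a\otimes b=\max(0,a+b-1)$. For $\mathbf{L}$-sets $A,B\in L^Y$ and $c\in L$,
we define $A\subseteq B$, $A\cap B$, $A\cup B$, $c\otimes A$, and
$c\rightarrow A$ componentwise, and we put
$S(A,B)=\bigwedge_{y\in Y}(A(y)\rightarrow B(y))$. The $\mathbf{L}$-set
$\{{}^{a\!}/y\}$ has value $a$ at $y$ and $0$ elsewhere.

A \emph{hedge} is a map ${}^*\colon L\to L$ with $1^*=1$, $a^*\le a$,
$(a\rightarrow b)^*\le a^*\rightarrow b^*$, and $a^{**}=a^*$. We write $H$ for
its set of fixed points. Then $a^*$ is the greatest element of $H$ not
exceeding $a$. The sets $H$ which arise in this way are exactly those which
contain $0$ and $1$ and are closed under $\otimes$ and suprema. The identity
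has $H=L$ and globalization has $H=\{0,1\}$.

A \emph{graded attribute implication}, or a formula, is an expression
$A\Rightarrow B$ with $A,B\in L^Y$. It is true in $M\in L^Y$ if
$S(A,M)^*\le S(B,M)$. Equivalently,
\begin{align}
  c\otimes A\subseteq M \text{ implies } c\otimes B\subseteq M
  \quad\text{for every } c\in H.
  \label{eqn:true}
\end{align}
A theory is a set of formulas, and $M$ is its model if all of them are true
in~$M$. A theory entails the formulas which are true in all its models. The
models of a theory are closed under intersections and under
$M\mapsto c\rightarrow M$ for $c\in H$.

A \emph{context}, or a table, is a map $I\colon X\times Y\to L$ with $X$ and $Y$
finite and non-empty. We always put $m=|X|$ and $n=|Y|$. The row of $x\in X$ is
$I_x=I(x,\cdot)$, and its \emph{shifts} are the $\mathbf{L}$-sets
$c\rightarrow I_x$ for $c\in H$. They form a chain and contain $I_x$.
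The \emph{intents} of $I$ are the intersections of shifts of rows, and
$A^{\downarrow\uparrow}$ is the least intent containing $A$. A formula is true
in $I$ if it is true in every row. By~\eqref{eqn:true} and adjointness,
$A\Rightarrow B$ is true in $I$ iff every shift containing $A$ contains $B$.
A theory is true in $I$ iff all intents are its models, and it is
\emph{complete} in $I$ if its models are exactly the intents. A \emph{base} is
a complete theory with no complete proper subset. It is \emph{minimal} if no
complete theory has fewer formulas.

A set $\mathcal{P}$ of non-intents is a \emph{system of pseudo-intents} if a
non-intent $P$ lies in $\mathcal{P}$ exactly when
$Q\Rightarrow Q^{\downarrow\uparrow}$ is true in $P$ for all
$Q\in\mathcal{P}\setminus\{P\}$. The formulas
$P\Rightarrow P^{\downarrow\uparrow}$, $P\in\mathcal{P}$, then form a base.
In the finite case with globalization, this base is minimal. We use the
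following result of~\cite[Section~3]{Vy}: in the finite case, a theory $\Gamma$
complete in $I$ can be transformed into a system of pseudo-intents with at most
$|\Gamma|$ elements. The time is polynomial in $|\Gamma|$, $n$, and $|L|$,
because the procedure only computes least models, removes formulas, and
enlarges antecedents.

In the real case we use the ordinal sum decomposition~\cite{KMP}. A
\emph{component} is a maximal open interval $(l,r)\subseteq[0,1]$ without
idempotents. It has an additive generator $g\colon[l,r]\to[0,\infty]$, unique
up to a positive factor, which is continuous and strictly decreasing and
satisfies $g(r)=0$ and $g(a\otimes b)=\min(g(l),g(a)+g(b))$. If $a$ and $b$ do
not lie in a common $[l,r]$, then $a\otimes b=\min(a,b)$. We call $g(a)$ the
\emph{depth} of $a$, so a greater depth means a smaller degree.
For $v\in(l,r)$,
\begin{align}
  c\rightarrow v=
  \begin{cases}
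    1, & \text{if } c\le v,\\
    g^{-1}(g(v)-g(c)), & \text{if } v<c<r,\\
    v, & \text{if } c\ge r.
  \end{cases}
  \label{eqn:res}
\end{align}

For a bounded $T\subseteq\mathbb{R}$, let $\nu(T,\delta)$ be the least number of
closed intervals of length $\delta$ which cover $T$. By the \emph{dimension} of
$T$ we mean its upper box dimension
$\limsup_{\delta\to0}\log\nu(T,\delta)/\log(1/\delta)$, see~\cite{Fa}. The
dimension of a finite union is the maximum of the dimensions. If the closure of
$T$ has Lebesgue measure $\mu$, then $\delta\nu(T,\delta)\ge\mu$ for all
$\delta$. If $\mu=0$, then $\delta\nu(T,\delta)\to0$ as $\delta\to0$.

\section{Problem setting and results}\label{sec:problem}
Real degrees are known only to some precision, and we ask for a description of
a table with the same precision. The distance of two $\mathbf{L}$-sets, or of
two tables with the same objects and attributes, is the greatest absolute
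difference of corresponding entries. In the real case and for
$0<\varepsilon\le1$, we call a theory $\Sigma$
\emph{$\varepsilon$-complete} in $I$ if there is a table $J$ within distance
$\varepsilon$ of $I$ such that
\begin{enumerate}
\item[(a)] $\Sigma$ is true in $J$, and
\item[(b)] every model of $\Sigma$ is within distance $\varepsilon$ of an
  intent of $J$.
\end{enumerate}
For $\varepsilon=0$ this would be ordinary completeness. Let
$b_\varepsilon(N)$ be the least number such that every table with $m+n\le N$
has an $\varepsilon$-complete theory with at most $b_\varepsilon(N)$ formulas.

For a component $(l,r)$ with generator $g$, put
\begin{align}
  G=\{0\}\cup\{g(c);\ c\in H\cap(l,r)\}.
  \label{eqn:G}
\end{align}
By~\eqref{eqn:res}, these are the amounts which shifts can subtract from
depths. The sets $G\cap[0,b]$, for all components and all $0\le b<g(l)$, are
called the \emph{traces} of the hedge. Our main result is the following.

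\begin{theorem}\label{th:main}
  Let $\otimes$ be any continuous t-norm and let ${}^*$ be any hedge.
  \begin{enumerate}
  \item[\itm{1}]
    The function $b_\varepsilon$ is bounded by a polynomial for each fixed
    $\varepsilon$ if and only if every trace has dimension less than $1$.
  \item[\itm{2}]
    We have $b_\varepsilon(N)=2^{o(N)}$ for each fixed $\varepsilon$ if and
    only if the closure of every trace has measure zero.
  \item[\itm{3}]
    If the closure of some trace has positive measure, then
    $b_\varepsilon(N)=2^{\Theta(N)}$ for each sufficiently small $\varepsilon$.
  \end{enumerate}
\end{theorem}

The polynomial in \itm{1}, including its degree, may depend on $\varepsilon$.
The table $J$ for the upper bounds in \itm{1} and \itm{2} is obtained by
perturbing the entries of $I$ independently at random. The lower bounds hold
for every perturbation of a suitable table. Polynomial, intermediate, and
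exponential growth all occur for the \L ukasiewicz t-norm, see
Example~\ref{ex:hedges}. For the usual hedges we get the following at once.

\begin{corollary}\label{cor:usual}
  Let $\otimes$ be a continuous t-norm. If the hedge has finitely many fixed
  points, or if $\otimes$ is the minimum, then each $b_\varepsilon$ is
  polynomially bounded. If the hedge is the identity and $\otimes$ is not the
  minimum, then $b_\varepsilon(N)=2^{\Theta(N)}$ for each sufficiently small
  $\varepsilon$. \qed
\end{corollary}

In the most common polynomial cases there is an explicit bound which does not
depend on $\varepsilon$. Call the semantics \emph{rigid} if
$c\rightarrow v\in\{v,1\}$ for all $c\in H$ and $v\in L$. This holds for
globalization on any chain and for G\"odel operations with any hedge. Call a
table \emph{tie-free} if no degree other than $1$ occurs twice in a column.

\begin{theorem}\label{th:rigid}
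  Let the semantics be rigid.
  \begin{enumerate}
  \item[\itm{1}]
    In the finite case, every tie-free table has a system of pseudo-intents
    with at most $mn^2+n$ elements, which can be computed from the table in
    time polynomial in $m$, $n$, and $|L|$.
  \item[\itm{2}]
    In the real case, every table $I$ has, for every $\varepsilon$, an
    $\varepsilon$-complete theory of at most $mn^2+n$ formulas, each with at
    most two attributes in its antecedent. If $I$ is tie-free, one can take
    $J=I$.
  \end{enumerate}
\end{theorem}

Breaking ties need not lose any information about the original table.

\begin{corollary}\label{cor:refine}
  Let $I$ be a table over a finite chain $L_0$, with globalization or with
  G\"odel operations and identity. There is a chain $L\supseteq L_0$ with
  $|L|\le m|L_0|$, carrying the same kind of semantics, and a theory over $L$
  and $Y$ of at most $mn^2+n$ formulas which entails a formula over $L_0$ if
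  and only if that formula is true in $I$.
\end{corollary}

Our last result concerns exact bases over finite chains, and compares the three
semantics used in the experiments of~\cite{Vy}.

\begin{theorem}\label{th:random}
  Fix $a\ge4$ and let $n^4\le k\le n^a$. Let $I$ be an $n\times n$ table whose
  entries are independent and uniform on $L=\{0,\frac1k,\ldots,1\}$. With
  probability tending to $1$ as $n\to\infty$, a minimal base of $I$ has
  \begin{enumerate}
  \item[\itm{1}]
    at most $n^3+n$ formulas under globalization, and also under G\"odel
    operations with any hedge;
  \item[\itm{2}]
    at least $2^{\sqrt n/3}$ and at most $2^{O(\sqrt n\log^{3/2}n)}$ formulas
    under \L ukasiewicz operations with identity.
  \end{enumerate}
\end{theorem}

\begin{remark}
  Theorem~\ref{th:random} does not contradict the measurements in~\cite{Vy},
  which use at most $20$ objects and $11$ degrees. It shows that the advantage
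  observed there turns into a superpolynomial disadvantage when the table and
  the scale grow. The growth of the scale matters in Theorem~\ref{th:rigid} as
  well, since a column of a tie-free table has fewer than $|L|$ entries
  below $1$.
\end{remark}

\section{Proofs and notes}\label{sec:proof}
All upper bounds in Theorems~\ref{th:main} and~\ref{th:rigid} come from one
construction. To raise the degree of an attribute, we use a sequence of
formulas, each responsible for a short interval of degrees. Such a formula only
has to take into account the objects which have a shift with a value in that
interval.

A \emph{step} is an interval $[t,u)$ of $L$ with $t<u$. An object $x$
\emph{meets} the step in column $y$ of a table $J$ if some shift of $J_x$ has
its value at $y$ in $[t,u)$. For $t\in L$, let $t^+$ be the successor of $t$ in
the finite case and $t+\varepsilon$ in the real case. It is undefined if there
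is no such degree. A step is \emph{short} if $u=t^+$ in the finite case, and if
$u-t\le\varepsilon$ in the real case. Let $\kappa(w)$ be the number of ways to
write $w$ as an ordered sum of $n-1$ non-negative integers. Then
\begin{align}
  \kappa(0)=1,\qquad \kappa(1)=n-1,\qquad
  \kappa(w)\le\min\Bigl(n^w,\tbinom{n+w}{w}\Bigr).
  \label{eqn:kappa}
\end{align}

\begin{lemma}\label{le:steps}
  For each column of $J$, let $L\setminus\{1\}$ be partitioned into finitely
  many steps so that every step met by an object in that column is short.
  Then there is a theory $\Sigma$ true in $J$ which consists of at most
  $\kappa(w)$ formulas for each column and each of its steps, where $w$ is the
  number of objects meeting the step. These formulas have at most $w+1$
  attributes in their antecedents. In the finite case, $\Sigma$ is complete
  in $J$. In the real case, every model of $\Sigma$ is within $\varepsilon$ of
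  an intent of $J$.
\end{lemma}
\begin{proof}
  Fix a column $y$ and a step $[t,u)$, and let $X'$ be the set of the $w$
  objects which meet it. For $x\in X'$, let $R_x$ be the union of those shifts
  of $J_x$ whose value at $y$ lies in $[t,u)$. List the other attributes as
  $z_1,\ldots,z_{n-1}$. A decomposition $w=w_1+\cdots+w_{n-1}$ determines sets
  $X_1,\ldots,X_{n-1}$ as follows: $X_j$ consists of the $w_j$ objects of
  $X'\setminus(X_1\cup\cdots\cup X_{j-1})$ with the smallest values
  $R_x(z_j)$, with ties resolved by a fixed order of $X$. Put $A(y)=t$ and
  \begin{align*}
    A(z_j)=
    \begin{cases}
      \bigl(\max_{x\in X_j}R_x(z_j)\bigr)^+, & \text{if } w_j>0,\\
      0, & \text{if } w_j=0.
    \end{cases}
  \end{align*}
  If all these degrees are defined, include $A\Rightarrow\{{}^{u\!}/y\}$
  in $\Sigma$.

  This formula is true in $J$. Indeed, suppose that a shift $P$ of $J_x$
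  contains $A$ and $P(y)<u$. Then $x\in X'$ and $P\subseteq R_x$. For the index
  $j$ with $x\in X_j$ we get $P(z_j)<A(z_j)$, a contradiction.

  Let $M$ be a model of $\Sigma$ with $M(y)\in[t,u)$. Say that $z_j$
  \emph{excludes} $x\in X'$ if $R_x(z_j)^+$ is defined and is at most $M(z_j)$.
  Suppose that every $x\in X'$ is excluded, and let $X_j$ be the set of objects
  for which $z_j$ is the first excluding attribute. Every object of $X_j$ has a
  strictly smaller value $R_x(z_j)$ than every object of the later sets. Hence
  the sets $X_j$ are those determined by the decomposition $w_j=|X_j|$. The
  corresponding $A$ is defined and $A\subseteq M$, which gives $M(y)\ge u$,
  a contradiction.

  Thus some $x\in X'$ is not excluded. In particular, the step is short. In the
  finite case, $P_y=R_x$ is a shift with $M\subseteq P_y$ and $P_y(y)=M(y)$.
  In the real case, $R_x(z_j)>M(z_j)-\varepsilon$ for all $j$. Since the shifts
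  forming $R_x$ are a chain, one of them, say $P_y$, satisfies all these
  inequalities, and $|P_y(y)-M(y)|<\varepsilon$. The intersection of the shifts
  $P_y$ over all $y$ with $M(y)<1$ is an intent. It equals $M$ in the finite
  case and is within $\varepsilon$ of $M$ in the real case.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:rigid}]
  If $I$ is tie-free, put $J=I$. Otherwise we are in the real case, and we take
  any tie-free $J$ within $\varepsilon$ of $I$. By rigidity, $x$ meets a step
  in column $y$ iff the step contains $J(x,y)$. In each column, take disjoint
  short steps starting at the entries smaller than $1$. There are at most $m$
  of them, and each is met by one object. The rest of $L\setminus\{1\}$
  consists of at most $m+1$ steps met by no object. Lemma~\ref{le:steps} gives
  at most $n(m(n-1)+m+1)=mn^2+n$ formulas, which proves~\itm{2}. In the finite
  case they form a complete theory which is constructed in polynomial time,
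  and the procedure of~\cite{Vy} gives~\itm{1}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:refine}]
  Under globalization, truth depends only on the order of degrees, so we may
  use G\"odel operations in both cases. Let $X=\{0,\ldots,m-1\}$. Let $L$ be
  $(L_0\setminus\{1\})\times X$ ordered lexicographically, with a top element
  $1$ added, and identify $v<1$ with $(v,0)$. Define increasing injections
  $\varphi_x\colon L_0\to L$ by $\varphi_x(v)=(v,x)$ for $v<1$ and
  $\varphi_x(1)=1$. The table $J(x,y)=\varphi_x(I(x,y))$ is tie-free.
  For $A\in L_0^Y$ we have $A(y)\le J(x,y)$ iff $A(y)\le I(x,y)$, and so
  $S(A,J_x)=\varphi_x(S(A,I_x))$. Hence, for either hedge, a formula over $L_0$
  is true in $I$ iff it is true in $J$. Apply Theorem~\ref{th:rigid}\,\itm{1}
  to $J$.
\end{proof}

For general hedges, distinct entries of a column may have equal shifts.
A random perturbation controls how often this happens.

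\begin{lemma}\label{le:perturb}
  In the real case, for each $\varepsilon$ there are $C\ge2$ and a set $T$,
  the union of $\{0\}$ and finitely many traces, with the following property.
  For every table $I$ there is a random table $J$ with independent entries,
  always within $\varepsilon$ of $I$, and for every $\delta\in(0,1]$ there is
  a partition of $[0,1)$ into at most $C/\delta$ short steps, such that a given
  object meets a given step in a given column of $J$ with probability at most
  $\rho(\delta)=C\delta\,\nu(T,\delta)$.
\end{lemma}
\begin{proof}
  Divide $[0,1]$ into $\lceil1/\varepsilon\rceil$ cells of equal length. In each
  cell choose a non-degenerate compact interval $U$ which either consists of
  idempotents or lies in a component. Replace each entry of $I$ by a random
  element $v$ of the interval $U$ of its cell. For $U$ of the first kind, let
  $v$ be uniform on $U$. For $U$ of the second kind, let $g(v)$ be uniform on
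  $g(U)$, and include the trace $G\cap[0,g(\min U)]$ in $T$.

  Cut $[0,1)$ at the endpoints of the cells. For $U$ of the first kind, add cuts
  at its endpoints and divide it into parts of length at most $\delta$. For $U$
  in a component $(l,r)$, add cuts at $\min U$ and $r$, and divide $[\min U,r)$
  into parts on which the depth varies by at most $\delta$. Since $g(\min U)$
  is finite, there are $O(1/\delta)$ steps, and all of them are short.

  For $U$ of the first kind, $v$ is almost surely an interior point of $U$, and
  then $c\rightarrow v\in\{v,1\}$ for all $c$. A given step is therefore met
  with probability $O(\delta)$. For $U$ of the second kind, \eqref{eqn:res}
  shows that only steps contained in $[\min U,r)$ can be met. The depths in
  such a step lie in an interval $Q$ of length $\delta$, and the step is met
  only if $g(v)\in Q+T$. This set has measure at most $2\delta\nu(T,\delta)$.
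  All implied constants depend only on the chosen intervals and generators.
\end{proof}

We turn to the lower bound. It has to allow for a theory which takes advantage
of the perturbation in any of the columns, and for the fact that one formula
acts through all its multiples in~\eqref{eqn:true}.

\begin{lemma}\label{le:lower}
  Let $(l,r)$ be a component with generator $g$, and let $G$ be given
  by~\eqref{eqn:G}. Assume that $G$ is dense in $[0,g(l))$ or that
  $G\cap(0,40]=\emptyset$. Let $W=[s,s+10]$, where $s\ge0$ and $s+90<g(l)$.
  Then there is $\varepsilon>0$ such that for all integers $k\ge1$ and all
  $\delta\in(0,1]$,
  \begin{align}
    b_\varepsilon(5k+1)\ge\min\bigl(\nu/8,\ 2^{k\delta\nu/26}\bigr),
    \quad\text{where } \nu=\nu(G\cap W,\delta).
    \label{eqn:lower}
  \end{align}
\end{lemma}
\begin{proof}
  By compactness, choose $\varepsilon$ so that changing a degree of depth in
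  $[5,s+80]$ by at most $\varepsilon$ keeps it in $(l,r)$ and changes its depth
  by at most $1$. Let $Z=\{z_i^0,z_i^1;\ 1\le i\le k\}$ and $Y=Z\cup\{y\}$.
  The table $I$ has objects $x_1,\ldots,x_k$ and $o_z$ for $z\in Z$, so
  $m+n=5k+1$. Its entries have the following depths:
  \begin{center}
    \begin{tabular}{l|lll}
      row of $x_i$ & $s+30$ at $y$ & $s+60$ at $z_i^0$ and $z_i^1$ &
      $10$ elsewhere\\[2pt]
      row of $o_z$ & $10$ at $y$ & $70$ at $z$ & $20$ elsewhere
    \end{tabular}
  \end{center}
  Let $\Sigma$ be a finite theory which satisfies (a) and (b) for a table $J$
  within $\varepsilon$ of $I$. The depths in $J$ differ from those above by at
  most $1$.

  For $\sigma\in\{0,1\}^k$, let $M_\sigma$ be the intersection of the rows
  $J_{o_z}$ for $z=z_i^{1-\sigma(i)}$, $1\le i\le k$. It is a model of $\Sigma$.
  Up to an error of $1$, its depth is $10$ at $y$, $20$ at each
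  $z_i^{\sigma(i)}$, and $70$ at each $z_i^{1-\sigma(i)}$. For
  $\tau\in D=[19,31]$, let $M_{\sigma,\tau}\subseteq M_\sigma$ be obtained by
  changing the depth at $y$ to $\tau$.

  \emph{No $M_{\sigma,\tau}$ is a model of $\Sigma$.} Otherwise, by (b), some
  intent of $J$ has depth at least $18$ at $y$ and at most $22$ at each
  $z_i^{\sigma(i)}$. This intent is contained in a shift $P$ with
  $P(y)<g^{-1}(17)$. Such $P$ cannot be a shift of a row $J_{o_z}$. So it is a
  shift of some $J_{x_i}$ which subtracts less than $s+14$ from the depths.
  Its depth at $z_i^{\sigma(i)}$ then exceeds $45$, and $P$ does not contain
  the intent, a contradiction.

  A \emph{multiple} of $A\Rightarrow B\in\Sigma$ is a formula
  $c\otimes A\Rightarrow c\otimes B$ with $c\in H$. Say that a multiple
  $A'\Rightarrow B'$ \emph{rejects} $(\sigma,\tau)$ if
  $A'\subseteq M_{\sigma,\tau}$ and $B'(y)>g^{-1}(\tau)$. Every $(\sigma,\tau)$
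  is rejected by some multiple. This follows from~\eqref{eqn:true}, since the
  non-model $M_{\sigma,\tau}$ is contained in the model $M_\sigma$ and differs
  from it only at $y$. Put
  \begin{align*}
    K(A',B')&=\{\tau\in D;\ A'(y)\le g^{-1}(\tau)<B'(y)\},\\
    V_i&=\{g(J(x_i,y))-p;\ p\in G\cap W\}\subseteq D.
  \end{align*}
  The set $K(A',B')$ is an interval, and it contains $\tau$ whenever
  $A'\Rightarrow B'$ rejects some $(\sigma,\tau)$. We claim the following.
  \begin{enumerate}
  \item[$(\dagger)$]
    If $A'\Rightarrow B'$ rejects both $(\sigma,\tau)$ and $(\sigma',\tau)$,
    and $K(A',B')$ intersects $V_i$, then $\sigma(i)=\sigma'(i)$.
  \end{enumerate}
  Suppose that $\sigma(i)\ne\sigma'(i)$. Then $A'$ is at most $g^{-1}(69)$ at
  both $z_i^0$ and $z_i^1$, and at most $g^{-1}(19)$ on the rest of $Z$.
  A point of $K(A',B')\cap V_i$ gives a shift $P$ of $J_{x_i}$, subtracting some
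  $p\ge s$, with $A'(y)\le P(y)<B'(y)$. This shift is at least $g^{-1}(61)$ at
  $z_i^0$ and $z_i^1$, and at least $g^{-1}(11)$ on the rest of $Z$. Thus
  $A'\subseteq P$ and $B'\nsubseteq P$, although $P$ is a model of $\Sigma$.
  This proves $(\dagger)$.

  \emph{Case 1: $G$ is dense.} Then each $V_i$ is dense in $[21,29]$. Suppose
  that $(\sigma,25)$ and $(\sigma',25)$ are rejected by multiples of the same
  formula. The multiple with the smaller factor $c$ rejects both. Its interval
  $K$ contains $25$ and all slightly smaller numbers, so it intersects every
  $V_i$. By $(\dagger)$, $\sigma=\sigma'$. Hence $|\Sigma|\ge2^k$, which
  implies~\eqref{eqn:lower} because $\delta\nu\le11$.

  \emph{Case 2: $G\cap(0,40]=\emptyset$.} If
  $c\otimes A\Rightarrow c\otimes B$ rejects $(\sigma,\tau)$, then
  $c\ge c\otimes B(y)>g^{-1}(31)$, which forces $c\ge r$. For such $c$ we have
  $c\otimes v=v$ if $v\le r$, and $c\otimes v\ge r$ if $v\ge r$. All values of
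  $M_{\sigma,\tau}$ are less than $r$, so $c\otimes A=A$. Thus $A\Rightarrow B$
  itself rejects $(\sigma,\tau)$, and we may disregard the other multiples.

  Assume that $|\Sigma|<\nu/8$. Divide $D$ into at most $13/\delta$ consecutive
  closed intervals of length at most $\delta$. Each $V_i$ is congruent to
  $G\cap W$, so it intersects at least $\nu$ of them. Call one of these
  intervals \emph{good} if it contains no endpoint of a non-empty $K(A,B)$ with
  $A\Rightarrow B\in\Sigma$. At most $4|\Sigma|<\nu/2$ intervals are not good.
  By averaging, some good interval $Q$ intersects $V_i$ for at least
  $h=k\delta\nu/26$ indices $i$. Fix $\tau\in Q$. If $A\Rightarrow B\in\Sigma$
  rejects some $(\sigma,\tau)$, then $K(A,B)$ contains $\tau$ and hence all of
  $Q$. By $(\dagger)$, the formula rejects $(\sigma,\tau)$ for at most
  $2^{k-h}$ choices of $\sigma$. All $2^k$ choices are rejected, so
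  $|\Sigma|\ge2^h$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
  \emph{Upper bounds.} Fix $\varepsilon$ and a table $I$ with $m+n\le N$.
  Lemma~\ref{le:steps} with $J=I$ and $\lceil1/\varepsilon\rceil$ equal steps
  gives, by~\eqref{eqn:kappa},
  $b_\varepsilon(N)\le N\lceil1/\varepsilon\rceil2^N$ for every hedge. For the
  better bounds, take $C$, $T$, and $J$ from Lemma~\ref{le:perturb}. The
  probability that some step is met by at least $w$ objects in some column is
  at most
  \begin{align}
    \frac{NC}{\delta}\binom{N}{w}\rho(\delta)^w.
    \label{eqn:union}
  \end{align}
  If this is less than $1$, then Lemma~\ref{le:steps} yields
  \begin{align}
    b_\varepsilon(N)\le\frac{NC}{\delta}\min\Bigl(N^w,\tbinom{N+w}{w}\Bigr).
    \label{eqn:upper}
  \end{align}

  Suppose that all traces have dimension less than $1$. Then so has $T$, and
  there are $\alpha\in(0,\frac12]$ and $C'\ge C$ with
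  $\rho(\delta)\le C'\delta^{2\alpha}$ for all $\delta\in(0,1]$. Put
  $\delta=(C'N)^{-1/\alpha}$ and $w=\lceil2/\alpha\rceil$. Then
  $N\rho(\delta)\le\delta^\alpha$, so~\eqref{eqn:union} is at most
  $NC\delta\le1/(2N)$. The bound~\eqref{eqn:upper} is polynomial in $N$.

  Suppose that the closures of all traces have measure zero. Given
  $\beta\in(0,1)$, fix $\delta$ with $\rho(\delta)\le\beta/(2e)$ and put
  $w=\lceil\beta N\rceil$. Since $\binom Nw\le(eN/w)^w$, the
  quantity~\eqref{eqn:union} is at most $(NC/\delta)2^{-w}$, which is less than
  $1$ for large $N$. By~\eqref{eqn:upper},
  $b_\varepsilon(N)\le(NC/\delta)(2e/\beta)^{\beta N+1}$. As
  $\beta\log(2e/\beta)\to0$ for $\beta\to0$, we get
  $b_\varepsilon(N)=2^{o(N)}$.

  \emph{Lower bounds.} Consider a trace $G\cap[0,b]$. Since $H$ is closed under
  $\otimes$, the set $G$ is closed under sums smaller than $g(l)$. Hence either
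  $G$ is dense in $[0,g(l))$ or its positive elements are bounded away from $0$.
  After multiplying $g$ and $b$ by a large constant, $G$ satisfies the
  assumption of Lemma~\ref{le:lower} and $b+90<g(l)$. The trace is then covered
  by finitely many intervals $W$ to which the lemma applies.

  If the closure of the trace has positive measure, then the closure of some
  $G\cap W$ has measure $\mu>0$. Then $\delta\nu\ge\mu$, and letting
  $\delta\to0$ in~\eqref{eqn:lower} gives $b_\varepsilon(5k+1)\ge2^{k\mu/26}$.
  The value $b_\varepsilon(N)$ does not decrease when $N$ grows or
  $\varepsilon$ shrinks. This completes the proof of \itm{2} and~\itm{3}.

  If the trace has dimension $1$, then so has some $G\cap W$. Fix the
  corresponding $\varepsilon$. For any $\beta\in(0,1)$ there are arbitrarily
  small $\delta$ with $\nu\ge\delta^{\beta-1}$. For
  $k=\lfloor\delta^{-2\beta}\rfloor$ we have
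  $k\delta\nu\ge\delta^{-\beta}/2\ge\sqrt k/2$. Thus
  \begin{align*}
    b_\varepsilon(5k+1)\ge
    \min\bigl(k^{(1-\beta)/(2\beta)}/8,\ 2^{\sqrt k/52}\bigr)
  \end{align*}
  for infinitely many $k$. Since $\beta$ is arbitrary, $b_\varepsilon$ has no
  polynomial bound. This completes the proof of~\itm{1}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:random}]
  The probability of a tie in some column is at most
  $n\binom n2/(k+1)<1/n$, so \itm{1} follows from Theorem~\ref{th:rigid}.

  In \itm{2}, the shifts are $\min(1,I_x+p)$ for $p\in L$. Given $y\in Y$ and
  $t<1$ in $L$, the shifts with value $t$ at $y$ are exactly
  \begin{align*}
    R_x=\min\bigl(1,\ I_x+t-I(x,y)\bigr)
    \quad\text{for } x\in X_0=\{x\in X;\ I(x,y)\le t\}.
  \end{align*}
  We write ``w.h.p.'' for ``with probability tending to $1$''.

  \emph{Lower bound.} Fix $y$, and let $t$ be the greatest degree not exceeding
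  $n^{-1/2}$. Put $X_1=\{x;\ I(x,y)\le t/2\}$. By Chebyshev's inequality,
  w.h.p.\ $|X_0|\le2\sqrt n$ and $|X_1|\ge\sqrt n/3$. Condition on such a
  column $y$.

  Call $z\ne y$ \emph{private} for $x\in X_0$ if $I(x,z)\le t$ and
  $I(x',z)\ge3t$ for all other $x'\in X_0$. For a fixed $x$, this happens
  independently for different $z$, with probability at least
  $t(1-3t)^{2\sqrt n}=\Omega(n^{-1/2})$. So $x$ has fewer than two private
  attributes with probability $e^{-\Omega(\sqrt n)}$. W.h.p.\ we can therefore
  choose two private attributes $z_x^0,z_x^1$ for each $x\in X_0$. They are all
  distinct and form a set $Z$ with $|Z|\le4\sqrt n$. Condition also on the rows
  of $X_0$.

  For $z\ne y$, consider rows outside $X_0$ which are at least $3t$ on
  $Z\setminus\{z\}$. Call such a row \emph{low} for $z$ if its entry at $z$ is
  at most $t/2$, and \emph{middle} for $z$ if that entry lies in $(2t,3t]$.
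  A given row outside $X_0$ has each of these properties with probability
  $\Omega(t)(1-3t)^{4\sqrt n}=\Omega(n^{-1/2})$. By independence of the rows
  and a union bound, w.h.p.\ every $z\ne y$ has a low row and a middle row.
  Fix one of each.

  Extend each $\sigma\in\{0,1\}^{X_1}$ by zeros to $X_0$, and put
  $Z_\sigma=\{z_x^{\sigma(x)};\ x\in X_0\}$. Let $P_\sigma$ be the intersection
  of the middle rows for $z\in Z_\sigma$ and the low rows for all other
  $z\ne y$. This intent is greater than $t$ at $y$, has values in $(2t,3t]$ on
  $Z_\sigma$, and is at most $t/2$ elsewhere. Let $M_\sigma$ be $P_\sigma$ with
  the value at $y$ lowered to $t$. For each $x\in X_0$ we have
  $R_x(z_x^{\sigma(x)})\le2t$, and so $M_\sigma\nsubseteq R_x$. Hence
  $M_\sigma$ is not an intent. On the other hand, if
  $\sigma(x)\ne\sigma'(x)$, then
  \begin{align}
    M_\sigma\cap M_{\sigma'}\subseteq R_x.
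    \label{eqn:meet}
  \end{align}
  Indeed, both sides equal $t$ at $y$. Each $z\in Z_\sigma\cap Z_{\sigma'}$ is
  private for an object other than $x$, so $R_x(z)\ge3t$. At the remaining
  attributes the left side is at most $t/2$, and the right side is at least
  $t/2$ because $x\in X_1$.

  Let $\Sigma$ be complete in $I$. Since $P_\sigma$ is a model and $M_\sigma$
  is not, there are $A\Rightarrow B\in\Sigma$ and $c\in L$ with
  $c\otimes A\subseteq M_\sigma$ and $c\otimes B(y)>t$. Suppose that the same
  formula serves $\sigma\ne\sigma'$. For the smaller of the two factors $c$,
  \eqref{eqn:meet} gives $c\otimes A\subseteq R_x$ and
  $c\otimes B\nsubseteq R_x$, although $R_x$ is a model. Therefore
  $|\Sigma|\ge2^{|X_1|}\ge2^{\sqrt n/3}$.

  \emph{Upper bound.} Put $h=\lceil7\sqrt{n\ln n}\,\rceil$ and
  $\gamma=h/(12n)$. W.h.p.\ the following two conditions hold.
  \begin{enumerate}
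  \item[(1)]
    No column has $h$ entries in a closed interval of length $\gamma$.
  \item[(2)]
    No $h\times h$ subtable has all entries greater than $\gamma$.
  \end{enumerate}
  For large $n$, the first fails with probability at most
  $n(k+1)\binom nh(2\gamma)^h\le n(k+1)(e/6)^h$, and the second with
  probability at most $n^{2h}e^{-\gamma h^2/2}\le n^{-h/24}$. Assume both.

  Let $M$ be a non-intent. There is $y$ with $t=M(y)<1$ such that, for this $y$
  and $t$, we have $M\nsubseteq R_x$ for all $x\in X_0$. Otherwise $M$ would be
  an intersection of shifts. Choose an inclusion-minimal
  $Z\subseteq Y\setminus\{y\}$ such that each $x\in X_0$ has $R_x(z)<M(z)$ for
  some $z\in Z$. By minimality, we can list $Z$ as $z_1,\ldots,z_q$ and find
  distinct $x_1,\ldots,x_q\in X_0$ with
  \begin{align*}
    R_{x_i}(z_i)<M(z_i)\le R_{x_j}(z_i)\quad\text{for all } i\ne j.
  \end{align*}
  The first of these values is less than $1$, so it is not truncated.
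  It follows that
  \begin{align*}
    I(x_j,z_i)>I(x_i,z_i)+I(x_j,y)-I(x_i,y)\ge I(x_j,y)-I(x_i,y).
  \end{align*}
  Number the pairs so that $I(x_i,y)$ is non-decreasing. If $q\ge3h$, the first
  condition gives $I(x_j,z_i)>\gamma$ for all $i\le h$ and $2h<j\le3h$, which
  contradicts the second. Thus $q<3h$.

  Let $A$ agree with $M$ on $Z\cup\{y\}$ and be $0$ elsewhere. No $R_x$ contains
  $A$, so $A\Rightarrow\{{}^{t+1/k\!}/y\}$ is true in $I$. It is not true
  in $M$. Consequently, the formulas true in $I$ with at most $3h$ attributes
  in the antecedent and one in the consequent form a complete theory. There are
  at most $(n(k+1))^{3h+1}=2^{O(\sqrt n\log^{3/2}n)}$ of them.
\end{proof}

We close the section with two examples.

\begin{example}\label{ex:counter}
  Consider the classic context with attributes $y$ and $z_i^0,z_i^1$ for
  $1\le i\le k$. For each $i$, one object lacks exactly $y,z_i^0,z_i^1$, and
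  for each $z_i^j$, one object lacks only $z_i^j$. A set not containing $y$
  implies $y$ iff it intersects every pair $\{z_i^0,z_i^1\}$, and a minimal
  classic base has $2^k$ formulas. Under globalization on
  $\{0,\frac1k,\ldots,1\}$, the $2k$ formulas
  \begin{align*}
    \{{}^{(i-1)/k\!}/y,\ {}^{1\!}/z_i^j\}\Rightarrow\{{}^{i/k\!}/y\},
    \qquad 1\le i\le k,\quad j\in\{0,1\},
  \end{align*}
  entail exactly the same classic implications. The degree of $y$ records how
  many pairs have been checked, so the new degrees do the work of auxiliary
  attributes. Under \L ukasiewicz operations with identity this record is lost.
  The multiples of one formula with $i=k$ raise $y$ through the whole scale,
  and $z_k^0$ alone implies $y$.
\end{example}

\begin{example}\label{ex:hedges}
  Let $\otimes$ be the \L ukasiewicz t-norm, with $g(a)=1-a$. For any closed
  $F\subseteq[\frac14,\frac12]$, the set $H=F\cup\{0,1\}$ determines a hedge,
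  because $a\otimes b=0$ for $a,b\in F$. If $F$ is a scaled middle-thirds Cantor
  set, each $b_\varepsilon$ is polynomially bounded. If $F=[\frac14,\frac12]$,
  then $b_\varepsilon$ is exponential for small $\varepsilon$. Finally, let
  \begin{align*}
    F=\{\tfrac14\}\cup\{\tfrac14+1/\log_2j;\ j=16,17,\ldots\}.
  \end{align*}
  This set is closed and countable. Its consecutive gaps have order
  $1/(j\log^2j)$, so its dimension is $1$. For small $\varepsilon$, the function
  $b_\varepsilon$ is therefore subexponential but has no polynomial bound.
\end{example}

\section{Conclusion}\label{sec:concl}
We have classified all continuous t-norms and hedges according to whether
real-valued tables can be described, to a fixed precision, by polynomially
many, subexponentially many, or only exponentially many graded attribute
implications. Small descriptions exist when a perturbation can keep the shifts
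of different objects mostly apart in every column. With the identity hedge this
is possible only for the G\"odel t-norm. On random square tables over fine
finite chains, exact bases are polynomial under globalization and G\"odel
operations, and superpolynomial under \L ukasiewicz operations with identity.
Two questions remain open: the classification for left-continuous t-norms,
and the number of degrees at which the comparison of the three semantics on
random tables changes direction.

\end{document}
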